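# Iterations per Sample in Real-Time Estimation: The Gradient Complexity of Kalman Filtering for Random-Walk Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time grid operation schemes replace inner solvers by a few iterations per sample. This paper determines, up to universal constants, how many iterations the estimation layer needs. The loads follow a Gaussian random walk, the measurement model is linear, constant and observable, and an iteration is one gradient of the measurement misfit. For a class of monotone tolerances on the error covariance, the answer is an explicit integral over the spectral range $[\mu,L]$ of the normalized information matrix, provided that $L/\mu$ exceeds a universal constant. A multirate estimator that stores no covariance matrix attains this cost in every dimension. In high dimension, no estimator that accesses the model only through gradients does better in the worst case, even if it is nonlinear, adaptive and randomized. In particular, under fast sampling ($L\le1$), the best error covariance that one gradient per sample can guarantee, in all directions at once, is $1+\Theta(\sqrt L\log(L/\mu))$ times that of the Kalman filter.

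**Index Terms:** dynamic state estimation, Kalman filter, online optimization, oracle complexity, time-scale separation

## I. Introduction

Fast sensors and converters make it possible to operate a distribution grid in closed loop on sub-second time scales. Each sampling interval must then accommodate a load estimate, a power flow and a set-point update. Picallo, Liao-McPherson, Bolognani and Dörfler [1], building on [2], address this by running the optimization and the power flow incrementally. They report that one power flow iteration per update is enough in simulation. Their estimation layer, however, is a full extended Kalman filter, whose dense implementation needs order $n^3$ operations and $n^2$ memory for $n$ loads. This raises two questions: can the estimation also run at one cheap iteration per sample, and how much accuracy must be lost?

Existing results cover parts of these questions. Conditions under which interconnected online algorithms are stable appear in [1]–[4]. The tracking performance of gradient filters and their optimal matrix gain are classical [5]. Krylov approximations of the Kalman filter are developed in [6], [7]. For a static linear system with condition number $\kappa$, the optimal number of iterations scales as $\sqrt\kappa$ [8]. The closest result on tracking is that of Madden, Becker and Dall'Anese [9]: with exact gradients and bounded drift, the optimal worst-case error of first-order methods is of order $\sqrt\kappa$ times the drift. That bound concerns the single worst time scale. A Kalman filter is optimal on all time scales simultaneously, and to our knowledge the cost of matching it has not been determined.

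This paper determines that cost for the random-walk load model of [1], with Gaussian noise and a constant, observable linearized measurement model. Accuracy is specified by a tolerance $V(\lambda)$ on the excess variance in directions with information $\lambda\in[\mu,L]$. The tolerance must satisfy the monotonicity and normalization conditions of Assumption 2. There are three contributions. First, for $\kappa=L/\mu\ge4$ we construct an estimator that meets the tolerance with $O(W)$ gradients per sample, where
$$
W=\sqrt L\int_\mu^L\frac{d\lambda}{(1+V(\lambda))\,\lambda^{3/2}} .\tag{1}
$$
Second, when $\kappa$, the horizon and the dimension are large enough, we prove that every estimator with only gradient access needs $\Omega(W)$ gradients per sample in the worst case. Thus the costs of different time scales add up. Third, for $L\le 1$ and in the same worst-case sense, one gradient per sample incurs a relative excess covariance of order exactly $\sqrt L\log\kappa$. This excess vanishes as sampling becomes faster, whereas a constant-step gradient filter loses a factor of order at least $\kappa^{1/4}$.

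Several tools come from earlier work. The dyadic schedule resembles low-latency convolution [10], and the gain approximation uses a standard error formula for Stieltjes functions [11]. The lower bound uses random rotations to restrict adaptive algorithms to Krylov spaces, as in [12], and Blaschke–Potapov factors [13]. The new step is to derive from these factors a trace budget that all temporal frequencies must share.

Section II states the model and Section III constructs the estimator. Section IV gives the upper and lower bounds, and Section V evaluates them for a radial feeder. Proofs are collected in the Appendix. Throughout, $c,C>0$ denote universal constants, and $\asymp$ denotes equality up to such constants.

## II. Power System Model and Estimation

### A. Linearized measurements and Kalman filter

Let the grid state $x$, inputs $u$ and loads $d\in\mathbb R^n$ satisfy the power flow equations $h(x,u,d)=0$, and let the sensors read $\bar c(x)$. At a regular operating point, the sensitivity of the readings to the loads is
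$$J=-\nabla_x\bar c\,(\nabla_xh)^{-1}\nabla_dh.$$
Let $\Sigma_\omega,\Sigma_\nu\succ0$ be the covariances of the load increments and of the sensor noise. After subtracting the known effects of inputs and drift, and rescaling, the linearized model is
$$
d_{t+1}=d_t+\omega_t,\qquad y_t=Ad_t+\sigma\nu_t,\qquad A=\Sigma_\nu^{-1/2}J\,\Sigma_\omega^{1/2},\tag{2}
$$
with $\sigma=1$. We also allow $\sigma=0$, which describes tracking the solution of a drifting linear system or unconstrained quadratic program. Define
$$
H=A^TA,\qquad b_t=A^Ty_t,\qquad P(\lambda)=\tfrac12+\sqrt{\tfrac14+\sigma^2/\lambda}.
$$

**Assumption 1.** The matrix $A$ is constant, and the spectrum of $H$ lies in $[\mu,L]$ with $\mu>0$. The vectors $\omega_t,\nu_t$ are standard Gaussian, $d_0\sim\mathcal N(0,P(H))$, and all of them are independent.

The condition $\mu>0$ is numerical observability, obtained in [1] through pseudo-measurements. For fixed sensors, $\Sigma_\omega$ is proportional to the sampling period. Hence faster sampling reduces $L$ and leaves $\kappa=L/\mu$ unchanged.

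In an eigenbasis of $H$ the filtering problem decouples, with Riccati equation $\lambda P^2=\lambda P+\sigma^2$. The Kalman estimate $d_t^*=\mathbb E[d_t\mid y_0,\dots,y_{t-1}]$ therefore has error covariance $P(H)$ at all times. Its scalar innovations $b_t-\lambda d_t^*$ have variance $(\lambda P)^2$, and its gain is $1/(\lambda P)$. Thus
$$
d_0^*=0,\qquad d^*_{t+1}=d_t^*+\eta_t,\qquad b_t=H\big(d_t^*+P(H)\eta_t\big),\tag{3}
$$
where the $\eta_t$ are independent standard Gaussian vectors.

### B. Real-time estimation: calls and tolerance

In sampling interval $t$, an *estimator* knows $y_0,\dots,y_{t-1}$, makes some calls, and outputs $\hat d_t$. A *call* returns the negative misfit gradient
$$
A^T(\bar y-Aq),
$$
for a chosen $q\in\mathbb R^n$ and a chosen linear combination $\bar y$ of the available measurements. On a grid, a call needs one solve with the sparse power flow Jacobian and one with its transpose. The estimator knows $\mu,L,\sigma$, and has no other access to $A$. It may be randomized and may use unlimited memory and computation.

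We require
$$
\mathbb E\big[(\hat d_t-d_t)(\hat d_t-d_t)^T\big]\preceq P(H)+V(H).\tag{4}
$$
Since $d_t^*$ is the conditional mean, (4) is equivalent to
$$
\mathbb E\big[(\hat d_t-d_t^*)(\hat d_t-d_t^*)^T\big]\preceq V(H).\tag{5}
$$

**Assumption 2.** The tolerance $V:[\mu,L]\to(0,\infty)$ is nonincreasing, $\sqrt\lambda\,V(\lambda)$ is nondecreasing, and $V(\mu)\ge1$.

Such a function is continuous. The class ranges from constant tolerances to relative ones, $V=\varepsilon P$. The last condition allows the least observable direction an excess equal to one sample of load variation.

## III. Multirate Online Estimation

### A. Blocks and structure

By (3), the Kalman estimate is a matrix function of $H$ applied to an accumulated gradient. Our estimator uses its own accumulated gradient,
$$
G_t=A^T\Big(\sum_{s<t}y_s-A\sum_{s<t}\hat d_s\Big),\qquad G_t=0\ \text{ for }t\le0,
$$
which costs one call. It splits the matrix function into polynomials of increasing degree. Block $k$ refreshes its contribution every $2^k$ samples. Fast blocks handle the well-observed directions, and slow blocks supply the corrections for the others.

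### B. Time scales

Let $\tilde V=V/C_*$, where $C_*\ge1$ is the universal constant in (12) below. Extend it to $(0,\mu)$ by $\tilde V(\lambda)=\tilde V(\mu)(\mu/\lambda)^{3/4}$. Let $k_0$ and $K$ be the smallest nonnegative integers such that
$$
2^{k_0}\ge\tilde V(L),\qquad 2^K\ge2\big(\tilde V(\mu)+P(\mu)\big).
$$
For $k_0\le k\le K$, choose $\lambda_k\in(0,L]$ with $\tilde V(\lambda_k)=2^k$. Set $n_k=\lceil\sqrt{L/\lambda_k}\,\rceil$ and
$$
r_k(\lambda)=n_k^{-2}\,U_{n_k-1}\big(\sqrt{1-\lambda/L}\big)^2,
$$
where $U_{m-1}(\cos\varphi)=\sin(m\varphi)/\sin\varphi$ is the Chebyshev polynomial of the second kind. Then $r_k$ is a polynomial of degree $n_k-1$, and
$$
0\le r_k\le\bar r_k:=\min(1,\lambda_k/\lambda)\ \text{ on }(0,L],\qquad r_k\ge1\ \text{ on }(-\infty,0].\tag{6}
$$

### C. Gain

Spreading the computation over time introduces a delay, so we reduce the Kalman gain accordingly. Define
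$$
Z(\lambda)=2^{k_0+1}-2+\sum_{k=k_0}^{K-1}\frac{2^{k+3}\lambda_k}{\lambda+\lambda_k},\qquad
\Gamma(\lambda)=\frac1{\lambda\,(P(\lambda)+8Z(\lambda))}.
$$
A *Stieltjes function* is a nonnegative constant plus $\int_{[0,\infty)}(\lambda+s)^{-1}d\varsigma(s)$ for a positive measure $\varsigma$. The function $Z$ has this form. So does $P$: it equals $1$ if $\sigma=0$, and if $\sigma=1$ then
$$P(\lambda)=1+\frac1{2\pi}\int_0^4\sqrt{\frac{4-s}{s}}\,\frac{ds}{\lambda+s}.$$
If $F\not\equiv0$ is a Stieltjes function, so is $1/(\lambda F)$ [14, Thms. 6.2 and 7.3]. Since $\lambda\Gamma\le1$, it follows that $\Gamma(\lambda)=\int(\lambda+s)^{-1}d\varsigma(s)$ for a finite positive measure $\varsigma$. Put $p_{k_0-1}=0$ and
$$
p_k(\lambda)=\int\frac{1-r_k(\lambda)/r_k(-s)}{\lambda+s}\,d\varsigma(s).
$$
The numerator vanishes at $\lambda=-s$, so $p_k$ is zero or a polynomial of degree at most $n_k-2$. By (6),
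$$
(1-\bar r_k)\Gamma\le p_k\le\Gamma\quad\text{on }(0,L].\tag{7}
$$

**Algorithm 1** (multirate estimator, interval $t$). All published vectors are initially zero.

1. Update the sums $\sum_{s<t}y_s$ and $\sum_{s<t}\hat d_s$.
2. Every block $k\in\{k_0,\dots,K\}$ with $2^k\mid t$ copies these sums and starts computing $(p_k-p_{k-1})(H)G_t$. This job needs at most $n_k$ calls, and its deadline is the end of interval $t+2^k-1$.
3. Spend the available calls on the open jobs, earliest deadline first.
4. Every block whose deadline is now replaces its published vector by its new result.
5. Output $\hat d_t$, the sum of the published vectors.

## IV. Accuracy and Complexity Analysis

### A. Guarantees for the multirate estimator

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $\kappa\ge4$. With a budget of $\lceil CW\rceil$ calls per interval, Algorithm 1 meets all deadlines and satisfies (4) for every $t$ and in every dimension. Its long-run average is at most $CW$ calls per sample. Apart from scalar coefficients, it stores $O(\log(\kappa+P(\mu)))$ vectors.*

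*Proof.* See Appendix A. ∎

Because (4) is a matrix inequality, it covers every linear function of the loads. For $V=\varepsilon P$, the Gaussian error in each linearized bus voltage, metered or not, has standard deviation at most $\sqrt{1+\varepsilon}$ times the optimal one. This holds under any feedback controller, since known inputs cancel in (2).

On the AC model, the residual would be evaluated with an online power flow solver, as in [1]. The estimator has a robustness margin for this use that is independent of $n$ and $\kappa$.

**Proposition 1.** *In the setting of Theorem 1, replace each residual $y_t-A\hat d_t$ in the accumulated gradient by $y_t-A\hat d_t+v_t$, where*
$$\|v_t\|\le\delta\|A(\hat d_t-d_t)\|+\pi_t,\qquad 0\le\delta<\tfrac12 .$$
*Let $\hat d^{\,0}$ be the estimate for $v=0$ and the same noise. Then, pathwise on every horizon $\{0,\dots,N\}$,*
$$
\|A(\hat d-d)\|_{\ell^2}\le\frac{\|A(\hat d^{\,0}-d)\|_{\ell^2}+2\|\pi\|_{\ell^2}}{1-2\delta}.
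$$

*Proof.* See Appendix A. ∎

The hypothesis holds if the normalized Jacobians $A'$ on the segment between $\hat d_t$ and $d_t$ satisfy $\|(A'-A)q\|\le\delta\|Aq\|$ for all $q$, with $\pi_t$ the residual error due to the inexact power flow. Proposition 1 is a stability statement. It does not extend (4) to the nonlinear model.

### B. Optimality among gradient-based estimators

**Theorem 2 (Lower bound).** *There are universal constants $\kappa_0,c,C>0$ with the following property. Let Assumption 2 hold, and let*
$$\kappa\ge\kappa_0,\qquad N\ge CV(\mu),\qquad n\ge C(N+D)^2.$$
*Suppose an estimator makes at most $D$ calls in intervals $0,\dots,N-1$. Suppose it satisfies (4) for all $t<N$ and every $A\in\mathbb R^{n\times n}$ allowed by Assumption 1. Then*
$$
D\ge c\,N\,W.
$$

*Proof.* See Appendix B. ∎

To interpret (1), divide the spectrum into octaves. Directions with information near $\lambda$ must be refreshed about every $1+V(\lambda)$ samples, and a refresh costs about $\sqrt{L/\lambda}$ calls. Up to constants, $W$ is the sum of these rates over the octaves. For a static linear system, one Krylov sequence serves all octaves. Theorem 2 shows that in real time such sharing saves at most a constant factor.

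For constant $V$, the slowest octave dominates and $W\asymp\sqrt\kappa/V$, a random-walk analogue of [9]. For a relative tolerance, all slow octaves cost the same.

**Corollary 1 (Matching the Kalman filter).** *Let Assumption 1 hold with $\sigma=1$, and let $\kappa$ exceed a universal constant.*

1. *If $\mu\le\min(1,\varepsilon^2)$, then in the sense of Theorems 1 and 2, the number of calls per sample that is necessary and sufficient for an error covariance $\preceq(1+\varepsilon)P(H)$ is*
$$
\asymp\ \frac{\sqrt L}{\varepsilon}\Big(1+\log\frac{\min(L,\varepsilon^2,1)}{\mu}\Big).
$$
2. *If $L\le1$, the infimum of the values $\varepsilon$ that one call per sample can guarantee, for all dimensions, models and times, is $\asymp\sqrt L\log\kappa$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The usual one-call estimator $\hat d_{t+1}=\hat d_t+\gamma(b_t-H\hat d_t)$ does not approach the Kalman filter under fast sampling. For $\sigma=1$, its stationary variance, when it is stable, is
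$$
\frac{1+\gamma^2\lambda}{\gamma\lambda(2-\gamma\lambda)}\ge\frac12\Big(\frac1{\gamma\lambda}+\gamma\Big).
$$
If $L\le1$, then $P(\lambda)\le2/\sqrt\lambda$. The variance ratio at $\lambda=\mu$ or $\lambda=L$ is therefore at least $\frac14\max\big(1/(\gamma\sqrt\mu),\gamma\sqrt L\big)\ge\kappa^{1/4}/4$.

**Remark 2.** Theorem 2 is a worst-case bound over measurement matrices. It does not restrict methods that read the entries of $A$, such as sparse factorizations of shifted normal equations.

## V. Test Case

We evaluate the guarantees analytically on a uniform feeder. No simulations are reported.

### A. Settings

Consider $n$ load buses on a line, with linearized voltage drop $r\sum_j\min(i,j)d_j$ at bus $i$. The load increments are independent, with variance $q^2\tau$ for sampling period $\tau$. Every load has a pseudo-measurement, whose error is modeled as white noise with standard deviation $s_p$. Voltage sensors with standard deviation $s_v$ sit on a proper subset $\mathcal M$ of the buses that contains bus $n$. With $a_i=(\min(i,j))_{j=1}^n$,
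$$
H=q^2\tau\Big(s_p^{-2}I+r^2s_v^{-2}\sum_{i\in\mathcal M}a_ia_i^T\Big).
$$

### B. Results

Take $\mu,L$ to be the extreme eigenvalues of $H$. The sum is singular, $\|a_n\|^2\ge n^3/3$, and $\|a_i\|^2\le n^3$. Hence
$$Rn^3/3\le\kappa-1\le Rn^4,\qquad R=(rs_p/s_v)^2.$$
A call takes $O(n)$ operations using cumulative sums. Fix $R$, let $n$ be large, and choose $\tau$ so that $L\le1$. Theorem 1, Corollary 1 and Remark 1 give the following comparison.

| Estimator | Operations per sample (average) | Worst variance ratio to Kalman |
|---|---|---|
| Kalman filter, precomputed dense gain | $O(n^2)$ | $1$ |
| Gradient filter, best constant step | $O(n)$ | $\Omega(n^{3/4})$ |
| Algorithm 1, one call | $O(n)$ | $1+O(\sqrt L\log n)$ |
| Algorithm 1, $O(\log n)$ calls | $O(n\log n)$ | at most $2$ |

## VI. Conclusions and Outlook

For Gaussian random-walk loads, a constant observable linear model, and tolerances satisfying Assumption 2, the integral (1) gives the worst-case gradient cost of real-time estimation. This holds up to universal constants once the condition number, horizon and dimension are large enough. In this setting and for $L\le1$, one iteration per sample can approach Kalman accuracy precisely when $\sqrt L\log\kappa$ is small. It remains open to find the sharp constants, and to obtain covariance guarantees when the Jacobian varies in time.

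## Appendix A: Proof of Thm. 1 and Prop. 1

### A. The computational delay

On $(0,L]$, the function $\tilde V$ is nonincreasing and $\lambda^{3/4}\tilde V$ is nondecreasing. If $2^k>\tilde V(\lambda)$, then $\lambda_k<\lambda$ and $\lambda_k/\lambda\le(\tilde V(\lambda)/2^k)^{4/3}$. Hence
$$\bar r_k\le\min\big(1,(\tilde V/2^k)^{4/3}\big).$$
Also $2^{k_0+1}-2\le4\tilde V(L)$. Summing geometric series and using the definition of $K$ gives, on $[\mu,L]$,
$$
Z\le C\tilde V,\qquad \bar r_K\le\tfrac12,\qquad \bar r_KP\le\tilde V.\tag{8}
$$

Assume for now that all deadlines are met, which is verified in part C. At time $t$, the vector published by block $k$ was computed from $G_{t_k}$, where
$$2^k-1\le t-t_k\le2^{k+1}-2.$$
In particular, $t_k$ decreases with $k$.

Fix an eigenvector of $H$ with eigenvalue $\lambda$, and use the same symbols for coordinates along it. The sum over blocks telescopes. The coefficient of $b_s-\lambda\hat d_s$ in $\hat d_t$ is thus $p_k$, where $k$ is the largest index with $t_k>s$, or $k=k_0-1$ if there is none.

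If $k<K$, then $t-s\le2^{k+2}-2$. By (7), $|p_K-p_k|\le\bar r_k\Gamma$ for $k\ge k_0$, and $|p_K|\le\Gamma$. Define the undelayed estimate $\tilde d_t=p_KG_t$, the lag $\ell_t=\tilde d_t-\hat d_t$, and $\bar g=\lambda\Gamma=1/(P+8Z)$. We obtain
$$
\ell_t=\bar g\sum_{s<t}\chi_{ts}\,(b_s/\lambda-\hat d_s),\qquad|\chi_{ts}|\le\chi(t-s),\tag{9}
$$
where the $\chi_{ts}$ are deterministic and
$$
\chi(j)=\min\Big(1,\ \mathbf 1[j\le2^{k_0+1}-2]+\sum_{k=k_0}^{K-1}\bar r_k\mathbf 1[j\le2^{k+2}]\Big).
$$
Since $\bar r_k\le2\lambda_k/(\lambda+\lambda_k)$,
$$
\sum_{j\ge1}\chi(j)^2\le\sum_{j\ge1}\chi(j)\le Z,\qquad\bar gZ\le\tfrac18,\qquad\bar gP\le1.\tag{10}
$$

### B. Accuracy

Let $g_K=\lambda p_K$, which lies in $[\bar g/2,\bar g]\subset(0,1]$. Put $e_t=\hat d_t-d_t^*$ and $\tilde e_t=\tilde d_t-d_t^*=e_t+\ell_t$. By (3), $b_t/\lambda-\hat d_t=P\eta_t-e_t$. Therefore $\tilde e_0=0$ and
$$
\tilde e_{t+1}=(1-g_K)\tilde e_t+g_K\ell_t-(1-g_KP)\eta_t.\tag{11}
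$$
Fix a horizon $N$ and write $|e|=\max_{t\le N}(\mathbb Ee_t^2)^{1/2}$, which is finite. The $\eta_t$ are orthonormal. Minkowski's inequality and (9)–(11) give
$$
|\ell|\le\sqrt Z+\tfrac18|e|,\qquad |e|\le|\tilde e|+|\ell|\le2|\ell|+\frac{1-g_KP}{\sqrt{g_K}} .
$$
By (7), $0\le1-g_KP\le8Z\bar g+\bar r_K$. Using (8) and (10),
$$
\frac{(1-g_KP)^2}{g_K}\le32Z+4\bar r_K^2(P+8Z)\le C\tilde V.
$$
It follows that
$$
\mathbb Ee_t^2\le C_*\tilde V(\lambda)\quad\text{for all }t,\tag{12}
$$
with a universal $C_*\ge1$. Only the two monotonicity conditions on $\tilde V$ were used, so the choice $\tilde V=V/C_*$ is not circular. The errors along an orthonormal eigenbasis are independent and centered. Hence (12) implies (5).

### C. Cost and memory

The average number of calls is at most $m=\sum_kn_k2^{-k}$. We have
$$n_k\le2\sqrt{L/\lambda_k}=2+\sqrt L\int_{\lambda_k}^L\lambda^{-3/2}d\lambda,$$
and $\lambda\ge\lambda_k$ implies $2^k\ge\max(1,\tilde V(\lambda))$. Thus
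$$
m\le\frac4{\max(1,\tilde V(L))}+2\sqrt L\int_\mu^L\frac{d\lambda}{\max(1,\tilde V)\,\lambda^{3/2}}+\frac{8\sqrt\kappa}{\tilde V(\mu)},
$$
where the last term bounds the integral over $(0,\mu)$. Restricting (1) to $[L/4,L]$ and to $[\mu,4\mu]$ shows that
$$
W\ge\frac2{1+2V(L)},\qquad W\ge\frac{\sqrt\kappa}{2V(\mu)}.
$$
Each of the three terms is therefore at most $CW$.

Periodic jobs that are due at the end of their periods all meet their deadlines under preemptive earliest-deadline-first scheduling if their total utilization is at most one [15]. With at least $m$ call slots per interval, this condition holds. Preemptions occur only between calls, since releases and execution times are whole numbers of slots.

Each block evaluates its polynomial with $O(1)$ vectors. There are $K-k_0+1\le3+\log_2(\sqrt\kappa+P(\mu))$ blocks. This proves Theorem 1. ∎

### D. Robustness

By linearity, $z=\hat d-\hat d^{\,0}$ is the output of Algorithm 1 for the measurement sequence $v$. In one eigendirection, let $\xi_t$ be the coordinate of $H^{-1}A^Tv_t$, and define $\tilde z$ and $\ell$ as in part A. Then
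$$\tilde z_{t+1}=(1-g_K)\tilde z_t+g_K(\xi_t+\ell_t).$$
Young's convolution inequality, (9) and (10) give, in $\ell^2$ norms,
$$
\|z\|\le\|\xi\|+2\|\ell\|,\qquad\|\ell\|\le\tfrac18(\|\xi\|+\|z\|).
$$
Hence $\|z\|\le2\|\xi\|$. Squaring, multiplying by $\lambda$ and summing over the eigenbasis yields
$$\|Az\|_{\ell^2}\le2\|H^{-1/2}A^Tv\|_{\ell^2}\le2\|v\|_{\ell^2}.$$
The triangle inequality and the bound on $v$ prove Proposition 1. ∎

## Appendix B: Proof of Thm. 2

Call an $N\times N$ polynomial matrix $M(\lambda)$ *computable with $D$ products* if
$$
M=M_0+\sum_{l=1}^Du_lm_l,\qquad m_l(\lambda)=\lambda\Big(c_l+\sum_{j<l}c_{lj}m_j(\lambda)\Big),\tag{13}
$$
for a constant matrix $M_0$, columns $u_l$, rows $c_l$ and scalars $c_{lj}$. We first show that any estimator yields such a matrix. We then prove that $D$ products provide a budget of $4\pi D$, and that every temporal frequency consumes its own part of this budget.

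### A. Reduction to a polynomial matrix

Let $S$ be the $N\times N$ matrix with ones strictly below the diagonal and zeros elsewhere.

**Lemma 1.** *Under the hypotheses of Theorem 2, for every finite positive measure $\varsigma$ on $[\mu,L]$ there is an $M$ computable with $D$ products such that*
$$
E(\lambda)=\lambda M(\lambda)\big(S+P(\lambda)I\big)-S\tag{14}
$$
*satisfies $\int\|E\|_F^2\,d\varsigma\le4N\int V\,d\varsigma$.*

*Proof.* For every $M$ of the form (13), the function $\|E\|_F^2$ lies in the span of $\lambda^iP(\lambda)^j$, with $0\le i\le2D+2$ and $0\le j\le2$. By Carathéodory's theorem, there is a quadrature rule for $\varsigma$ that is exact on this span and on $V$. It has at most $6D+11$ nodes $\lambda^{(j)}\in[\mu,L]$ and positive weights $\varsigma_j$.

Let $H$ be diagonal with these nodes as eigenvalues, with multiplicities $n^{(j)}$ as equal as possible, and let $A=H^{1/2}$. The assumption on $n$ makes each $n^{(j)}$ at least a large constant times $2N+D$.

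Draw a Haar-distributed orthogonal matrix $O$, independently of everything else. Run the estimator on the model $AO^T$ with loads $Od_t$, and multiply its outputs by $O^T$. The measurements are unchanged, and the resulting estimates satisfy (5) for $A$. A call at $q$ is answered by computing $q'=O^Tq$, forming $A^T(\bar y-Aq')$, and multiplying by $O$.

Reveal $O$ only as these products are needed. At any stage, $O$ is known on the span $\mathcal E$ of the previous queries, answers and outputs, all in the original coordinates. By invariance of Haar measure, its restriction $\mathcal E^\perp\to(O\mathcal E)^\perp$ is conditionally uniform. A new vector $O^Tq$ is therefore an element of $\mathcal E$ plus a multiple of a uniform direction in $\mathcal E^\perp$. We may generate that direction by projecting a fresh Gaussian vector onto $\mathcal E^\perp$.

Thus the run can be realized with independent standard Gaussian vectors $\xi_1,\dots,\xi_{D+N}$, independent of the data, such that every query and output is a linear combination of these vectors and earlier answers. By induction over the calls,
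$$
\hat d_t=\sum_{s<N}M_{ts}(H)b_s+\sum_lR_{tl}(H)\xi_l,\qquad t<N,
$$
where the $R_{tl}$ are polynomials and $M$ has the form (13). Here $m_l$ is the row of coefficients of the vectors $b_s$ in $Hq'_l$, with $q'_l$ the $l$-th query. All coefficients may depend arbitrarily on the outcome. By (3),
$$
\hat d_t-d_t^*=\sum_{s<N}E_{ts}(H)\eta_s+\sum_lR_{tl}(H)\xi_l .\tag{15}
$$

The smallest singular value of a $p\times q$ standard Gaussian matrix, $p\ge q$, is below $\sqrt p-\sqrt q-x$ with probability at most $e^{-x^2/2}$ [16, Thm. II.13]. Apply this in each eigenspace to the $2N+D$ vectors $\eta_s,\xi_l$, with $x=\sqrt p/10$. A union bound gives an event of probability at least $1/2$ on which, for all $j$, their Gram matrix in eigenspace $j$ is $\succeq\frac12n^{(j)}I$.

Let $Q_j$ be the orthogonal projection onto that eigenspace. On this event, whatever the coefficients in (15),
$$
\sum_j\varsigma_j\|E(\lambda^{(j)})\|_F^2\le\sum_j\frac{2\varsigma_j}{n^{(j)}}\sum_{t<N}\|Q_j(\hat d_t-d_t^*)\|^2 .
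$$
By (5), the right side has expectation at most $2N\sum_j\varsigma_jV(\lambda^{(j)})$. At some outcome in the event it is at most twice this bound. Take $M$ from that outcome and use the exactness of the quadrature. ∎

### B. A shared budget

From now on, functions of $\lambda$ are regarded as even functions of $s\in\mathbb R$ through
$$
\lambda(s)=\frac{\mu+Ls^2}{1+s^2}.
$$
Integrals without limits are over $\mathbb R$. Let $\mathcal R$ be the ring of rational functions of $s$ that are bounded on the closed upper half-plane.

**Lemma 2.** *If $M$ is computable with $D$ products, there is a matrix $\Phi(s)$ such that $\Phi$ and $\Phi M$ have entries in $\mathcal R$, and such that*
$$
\Lambda(w)=\int\frac{\|w^*(I-\Phi(s))\|^2}{s^2}\,ds
$$
*satisfies $\sum_k\Lambda(w_k)\le4\pi D$ for every orthonormal family $(w_k)$ in $\mathbb C^N$.*

*Proof.* Allow $M_0$ and $u_l$ in (13) to have entries in $\mathcal R$. Let $\Pi$ be the orthogonal projection onto the span of $u_D(i)$, and put
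$$
\Phi_D(s)=I-\Pi+\frac{i-s}{i+s}\,\Pi .
$$
The vector $\Phi_Du_D$ vanishes at $s=i$. This is the only pole of $\lambda(s)$ in the upper half-plane, and it is simple. Hence $\lambda\Phi_Du_D$ has entries in $\mathcal R$. Substituting the recursion for $m_D$ shows that $\Phi_DM$ has the same generalized form with $D-1$ terms.

Repeating this step gives $\Phi=\Phi_1\cdots\Phi_D$ such that $\Phi M$ has entries in $\mathcal R$. Moreover, $\Phi(0)=I$, and $\Phi$ is unitary on $\mathbb R$.

Let $F=\operatorname{tr}(I-\Phi)$, so that $\|I-\Phi\|_F^2=2\operatorname{Re}F$ on $\mathbb R$. We have $F(0)=0$ and $F'(0)=-2iD'$, where $D'\le D$ counts the nonzero projections. Integrating $F/s^2$ over a large upper semicircular contour indented at zero gives
$$\mathrm{p.v.}\!\int\frac{F(s)}{s^2}\,ds=\pi iF'(0)=2\pi D'.$$
Thus $\int\|I-\Phi\|_F^2\,s^{-2}ds\le4\pi D$, and Bessel's inequality completes the proof. ∎

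### C. The cost of one frequency

Put $g=1/P\in(0,1]$ and $a_*=\kappa^{-1/2}$. The response of the Kalman filter from $b$ to $d^*$ at frequency $\theta$ is
$$
T_\theta(\lambda)=\frac{g}{\lambda\,(g+e^{i\theta}-1)} .
$$

**Lemma 3.** *There are universal constants $a_0\in(0,1)$ and $c_1>0$ such that the following holds for $M,\Lambda$ as in Lemma 2. Let $0<\theta\le1$, $a\in[a_*,a_0]$ and $\|w\|=1$, and define $\Delta(\lambda)$ by $Mw=T_\theta\,(w+\Delta)$. Then*
$$
\Lambda(w)+\int\frac{\|\Delta\|^2}{s^2+a^2}\,ds\ge\frac{c_1}{a}.
$$

*Proof.* We first bound $T_\theta$. We have
$$|g+e^{i\theta}-1|^2=g^2+(1-g)|e^{i\theta}-1|^2\asymp(g+\theta)^2,$$
and the argument of $g+e^{i\theta}-1$ lies in $[0,\frac\pi2+\frac\theta2]\subset[0,\frac{2\pi}3]$. Hence
$$
|T_\theta|\asymp q(\lambda):=\frac g{\lambda(g+\theta)},\qquad\operatorname{Re}\big(e^{i\pi/3}T_\theta\big)\ge\tfrac12|T_\theta|.\tag{16}
$$
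Since $g$ is nondecreasing and $g/\sqrt\lambda$ is nonincreasing, $\lambda q$ is nondecreasing and $\sqrt\lambda\,q$ is nonincreasing. Let $\bar q=q(\lambda(a))$. Note that $\lambda(a)\le2La^2$ and $\lambda(s)\ge Ls^2/(1+s^2)$. Using the first monotonicity for $|s|\le a$ and the second for $|s|\ge a$,
$$
|T_\theta|\le C\bar q\,\frac{a\sqrt{s^2+a^2}\sqrt{1+s^2}}{s^2}.\tag{17}
$$
On $[a,2a]$ we have $\lambda(a)\le\lambda(s)\le4\lambda(a)$, so $|T_\theta|\ge c\bar q$ there.

Now take the test function
$$
\psi(s)=2ias\Big(\frac1{(s+ia)^2}-\frac1{(s+i)^2}\Big),\qquad|\psi(s)|\le\frac{4a|s|}{(s^2+a^2)\sqrt{1+s^2}}\quad(s\in\mathbb R).
$$
Its even part is $\psi_1-\psi_2$, where
$$
\psi_1=\frac{4a^2s^2}{(s^2+a^2)^2},\qquad\psi_2=\frac{4as^2}{(1+s^2)^2}.
$$
From (17) and $a\le1$,
$$
|s\psi T_\theta|\le\frac{C\bar qa^2}{\sqrt{s^2+a^2}},\qquad
\psi_1|T_\theta|\le\frac{C\bar qa^2}{s^2+a^2},\qquad
\psi_2|T_\theta|\le\frac{C\bar qa^2}{1+s^2}.\tag{18}
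$$
By (16), the lower bound on $[a,2a]$, and (18),
$$\Big|\int(\psi_1-\psi_2)T_\theta\,ds\Big|\ge c\bar qa-C\bar qa^2.$$
Fix $a_0$ small enough that the second term is at most half of the first.

Set $\delta^2=a\int\|\Delta\|^2(s^2+a^2)^{-1}ds$ and $X=\int\psi\,w^*Mw\,ds$. The function $w^*Mw=T_\theta(1+w^*\Delta)$ is even. Hence (18) and Cauchy–Schwarz give
$$
|X|\ge\bar qa\,(c-C\delta).
$$
On the other hand, $\psi\Phi M$ has no pole in the closed upper half-plane and decays as $|s|^{-2}$, so its integral vanishes. Therefore $X=\int\psi\,w^*(I-\Phi)Mw\,ds$. Cauchy–Schwarz and (18) now give
$$
|X|\le\Lambda(w)^{1/2}\Big(\int\|s\psi Mw\|^2ds\Big)^{1/2}\le C\bar qa\sqrt{a\Lambda(w)}\,(1+\delta).
$$
Comparing the two bounds, either $\delta$ or $a\Lambda(w)$ is at least a universal constant. Thus $a\Lambda(w)+\delta^2\ge c_1$. ∎

### D. Summation over frequencies

Set $\kappa_0=a_0^{-2}$, so that $a_*\le a_0$. Let $[s]$ be the point of $[a_*,a_0]$ closest to $|s|$, and define
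$$
\beta(s)=\frac1{1+V(L[s]^2)},\qquad\varpi(s)=\frac{\beta(s)^2}{\max(|s|,a_*)^2},\qquad W'=\int_{a_*}^\infty\frac{\beta(s)}{s^2}\,ds .
$$
By Assumption 2, on $(0,\infty)$ the function $\beta$ is nondecreasing and $\beta(s)/s$ is nonincreasing. Treating $a\le|s|$ and $a\ge|s|$ separately gives
$$
\frac{\beta(a)^2}{s^2+a^2}\le\varpi(s)\qquad\text{for }a\in[a_*,a_0].\tag{19}
$$
The substitution $\lambda=Ls^2$ in (1), together with $1/(1+V(Ls^2))\le\beta(s)/a_0$ on $[a_*,1]$, gives $W'\ge a_0W/2$.

Next, $\lambda(s)\ge L[s]^2/2$ implies $V(\lambda(s))\le\sqrt2/\beta(s)$. Hence
$$\int V\varpi\,ds\le2\sqrt2\,\big(\beta(a_*)/a_*+W'\big)\le6W'.$$
Apply Lemma 1 to the image of $\varpi(s)\,ds$ under $s\mapsto\lambda(s)$. We obtain $M$ and $E$ with
$$
\int\|E\|_F^2\,\varpi\,ds\le24NW'.\tag{20}
$$

We now compute the action of $M$ on Fourier vectors. For $0\le j<N$, let
$$\theta_j=2\pi j/N,\qquad\zeta_j=e^{i\theta_j}-1,\qquad f_j=N^{-1/2}(e^{i\theta_jt})_{t=0}^{N-1}.$$
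Let $\rho=N^{-1/2}((1-g)^t)_{t=0}^{N-1}$, so that $\|\rho\|^2\le\min(1,1/(Ng))$. Geometric sums give $\zeta_jSf_j=f_j-f_0$ and $(I+gS)\rho=f_0$. Consequently,
$$
(I+gS)(\zeta_jf_j+g\rho)=(g+\zeta_j)f_j,\qquad S(\zeta_jf_j+g\rho)=f_j-\rho .
$$
By (14), $M(I+gS)=(g/\lambda)(E+S)$. Therefore
$$
Mf_j=T_{\theta_j}\big(f_j+\zeta_jEf_j+z\big),\qquad z=gE\rho-\rho,\qquad\|z\|\le1+\sqrt{g/N}\,\|E\|_F.\tag{21}
$$

The boundary term $z$ is the same for all $j$, so we suppress it by pairing adjacent frequencies. For $k\ge1$ with $\theta_{2k}\le\frac12$, put $w_k=(f_{2k}-f_{2k+1})/\sqrt2$. These vectors are orthonormal. Write $T_{\theta_{2k+1}}=(1+\epsilon_k)T_{\theta_{2k}}$, where
$$
|\epsilon_k|=\frac{|\zeta_{2k}-\zeta_{2k+1}|}{|g+\zeta_{2k+1}|}\le\frac C{N(g+\theta_{2k})}\le\frac Ck .
$$
By (21), $Mw_k=T_{\theta_{2k}}(w_k+\Delta_k)$ with
$$
\sqrt2\,\Delta_k=\zeta_{2k}Ef_{2k}-(1+\epsilon_k)\zeta_{2k+1}Ef_{2k+1}-\epsilon_k(f_{2k+1}+z).
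$$
Since $|\epsilon_k|^2g/N\le C/(N^3\theta_{2k})\le C\theta_{2k}^2/k^3$,
$$
\|\Delta_k\|^2\le C\theta_{2k}^2\big(\|Ef_{2k}\|^2+\|Ef_{2k+1}\|^2+k^{-3}\|E\|_F^2\big)+Ck^{-2}.\tag{22}
$$

Let $\alpha\in(0,\frac12]$ and $k_1\in\mathbb N$ be universal constants, fixed below. Consider all $k\ge k_1$ with $\theta_{2k}\le\alpha\beta(a_0)$. For each, let $a_k$ be the smallest $a\in[a_*,a_0]$ with $\theta_{2k}\le\alpha\beta(a)$, and apply Lemma 3 to $(\theta_{2k},a_k,w_k)$.

The last term of (22) contributes at most $C/(k^2a_k)$ to the integral in Lemma 3. Choose $k_1$ so that this is at most $c_1/(2a_k)$. By (19), $\theta_{2k}^2/(s^2+a_k^2)\le\alpha^2\varpi(s)$. Summing over $k$ and using Lemma 2 and (20) yields
$$
\frac{c_1}2\sum_k\frac1{a_k}\le4\pi D+C\alpha^2\int\|E\|_F^2\,\varpi\,ds\le4\pi D+C_2\alpha^2NW',\tag{23}
$$
where $C_2$ does not depend on $\alpha$. Fix $\alpha=\min\big(\frac12,\frac{c_1}{32\pi C_2}\big)$.

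For $s\ge a_*$, the number of indices with $a_k\le s$ is at least $\alpha\beta(s)N/(4\pi)-k_1$. We have $\beta\ge1/(2V(\mu))$, so this count is at least $\alpha\beta(s)N/(8\pi)$ once $N\ge CV(\mu)$. Therefore
$$
\sum_k\frac1{a_k}=\int_{a_*}^\infty\frac{\#\{k:a_k\le s\}}{s^2}\,ds\ge\frac{\alpha NW'}{8\pi}.
$$
Inserting this in (23) gives $4\pi D\ge c_1\alpha NW'/(32\pi)$. Since $W'\ge a_0W/2$, we conclude that $D\ge cNW$. ∎

## Appendix C: Proof of Cor. 1

The tolerance $V=\varepsilon P$ satisfies Assumption 2, because $P$ decreases, $\sqrt\lambda P$ increases, and $V(\mu)\ge\varepsilon/\sqrt\mu\ge1$. Let $\bar\lambda=\min(1,\varepsilon^2)$. Since $P\asymp1+\lambda^{-1/2}$, we have $1+V\asymp\varepsilon/\sqrt{\min(\lambda,\bar\lambda)}$. Hence
$$
W\asymp\frac{\sqrt L}\varepsilon\int_\mu^L\frac{\sqrt{\min(\lambda,\bar\lambda)}}{\lambda^{3/2}}\,d\lambda
=\frac{\sqrt L}\varepsilon\Big[\log\frac{\min(L,\bar\lambda)}\mu+2\Big(1-\sqrt{\bar\lambda/L}\Big)_+\Big].
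$$
The integral over $[\mu,4\mu]$ alone is at least $1$. Theorems 1 and 2 now give the first claim.

For $L\le1$ and $\varepsilon\ge\sqrt L$, this reads $W\asymp\sqrt L\log\kappa/\varepsilon$. With $\varepsilon=C\sqrt L\log\kappa$ and $C$ large, Theorem 1 needs only one call per interval. With $\varepsilon=c\sqrt L\log\kappa$, $c$ small and $\kappa\ge e^{1/c}$, Theorem 2 rules out $D=N$. Every smaller $\varepsilon$ is then ruled out as well, which proves the second claim. ∎
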